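# STRONG DUALITY OF COMPETITIVE RATIOS FOR THE MULTISLOPE SKI-RENTAL PROBLEM AND ONLINE ALLOCATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the additive multislope ski-rental problem, the optimal offline cost is a concave function $f$ of the demand. Hu and Xu [in: *RAIRO-Theor. Inf. Appl.* **51** (2017) 91–98] bounded the randomized competitive ratio by $\frac{\mathrm e}{\mathrm e-1+a}$, where $a=r_k/r_0$. In this paper, we characterize the optimal ratio of every instance, with any number $d$ of resources. Strategies are fractional, which for one resource is the same as randomized. For every continuous, nondecreasing, concave $f$ on $\mathbb R^d_+$ with $f(0)=0$, this ratio equals the optimal ratio of online allocation of divisible items to arbitrarily many agents with the known valuation $f$. Both equal the best constant in a martingale inequality for $f$. This extends the optimality theorem of Devanur and Jain from one resource to any number, without assuming diminishing returns. For Lipschitz $f$, a primal-dual algorithm attains the optimal ratio whenever it is finite. We deduce an exact variational formula for the classical multislope problem. We also find the worst ratio over all dimensions as a function of $a$: it is $\frac{\mathrm e}{\mathrm e-1+a}$ under diminishing returns, $(\frac12+o(1))\sqrt{\ln(1/a)}$ as $a\to0$ for trace costs of matrix demands, and $1/a$ in general.

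**Mathematics Subject Classification.** 68W27, 91A80, 60G42.

**Keywords and phrases.** Online algorithms, ski rental, online allocation, competitive ratio, duality, martingale inequalities.

## 1. Introduction

A skier who does not know how long the season will last must decide when to stop renting skis and buy them. The best randomized strategy has competitive ratio $\frac{\mathrm e}{\mathrm e-1}$ [8]. In the additive multislope problem there are $k+1$ options, option $i$ has price $b_i$ and rental rate $r_i$, and an upgrade costs the difference of the prices. Lotker, Patt-Shamir and Rawitz solved the case of two options [11]. For more options they gave a numerical procedure for finding the best strategy, and they left open the problem of bounding its ratio better in terms of the slopes [12]. Hu and Xu [7] proved the bound $\frac{\mathrm e}{\mathrm e-1+r_k/r_0}$.

The constant $\frac{\mathrm e}{\mathrm e-1}$ also governs online bipartite matching [9]. (We write all competitive ratios as numbers at least 1.) The online primal-dual method [2] explains half of this coincidence. The two problems have dual offline programs, and one algorithm can solve both within the same factor. Wang and Wong [17] connected the multislope problem to matching in this way, and Zhang and Conitzer [18] did so for combinatorial purchase costs. These arguments use weak duality. They do not turn a hard instance of one problem into a hard instance of the other, and they do not show that the method is optimal for a given cost function.

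On the allocation side, Devanur and Jain [4] found the optimal ratio for each concave valuation of a single resource; see also Banerjee *et al.* [1]. Their differential equation has the same form as the equation for tight profiles in [12], so for one resource the equality of the two ratios is already suggested by these two papers. For several resources, Patton [13] obtained the ratio $\frac{\mathrm e}{\mathrm e-1}$ for all concave objectives with diminishing returns. Patton observed that it is unclear how to extend the approach of [4] to higher dimensions, and asked whether special objectives admit better ratios. Kesselheim *et al.* [10] derived guarantees for online allocation from martingale arguments, without addressing the optimal ratio of each valuation.

In this paper, we prove that the duality is exact for the competitive ratios themselves. Let $f$ be any continuous, nondecreasing, concave function on $\mathbb R^d_+$ with $f(0)=0$. Theorem 3.1 shows that three numbers coincide:

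- the optimal ratio of fractional multislope ski rental with offline cost $f$;
- the optimal ratio of fractional online allocation to arbitrarily many agents with the known valuation $f$;
- the best constant $c$ in $\mathbb E f(\sum_t Z_t)\le c\,\mathbb E f(\sum_t\mathbb E[Z_t\mid\mathcal F_t])$, for nonnegative random vectors $Z_t$.

The equality also holds for each bound on the number of rounds. For Lipschitz valuations, Theorem 3.3 shows that a primal-dual algorithm attains every achievable ratio. These are statements about online information, and we claim no bound on running time. In Section 4 we use them to express the optimal ratio in terms of the slopes, and to determine how far the bound of Hu and Xu survives with several resources.

## 2. Problem statement and preliminaries

In this section we define the two online problems and the inequality that links them. Vectors are compared coordinatewise, $x^j$ is the $j$th coordinate of $x$, and $0\cdot\infty=0$. We call $f:\mathbb R^d_+\to\mathbb R_+$ *admissible* if it is continuous, nondecreasing and concave, with $f(0)=0$. Inputs have a finite number $T\le K$ of rounds. The algorithm knows $K\in\{1,2,\dots,\infty\}$ but not $T$. Finite $K$ corresponds to the batching model of [6].

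**The rental problem.** There are $d$ resources. A slope has a price $b_i\ge0$ and a vector of rates $r_i\in\mathbb R^d_+$, and $b_0=0$. The offline cost of a total demand $x$ is the admissible function $f(x)=\min_i(b_i+\langle r_i,x\rangle)$. For $y\in[0,\infty]^d$, put

$$b(y)=\sup_{z\in\mathbb R^d_+}\big(f(z)-\langle y,z\rangle\big).\tag{2.1}$$

By linear programming duality, $b(y)$ is the least price $\sum_ip_ib_i$ of a probability vector $p$ with $\sum_ip_ir_i\le y$. We use (2.1) for every admissible $f$, which allows infinitely many slopes. The function $b$ is nonnegative, nonincreasing, convex and lower semicontinuous.

In round $t$ a demand $x_t\in\mathbb R^d_+$ is announced. A *strategy* then chooses rates $y_t\le y_{t-1}$, where $y_0=(\infty,\dots,\infty)$. It pays the price difference $b(y_t)-b(y_{t-1})$ and the rent $\langle y_t,x_t\rangle$. It is $c$-competitive if, for all demands,

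$$\sum_{t=1}^T\langle y_t,x_t\rangle+b(y_T)\le c\,f\Big(\sum_{t=1}^Tx_t\Big).\tag{2.2}$$

If $f$ is $L$-Lipschitz in the $\ell_1$ norm, rates may be truncated at $L$. This does not change $b$, because in (2.1) nothing is gained by taking $z^j>0$ when $y^j\ge L$.

For example, take one slope for each set of resources, with rate 0 on the set and 1 elsewhere. This gives the fractional form of combinatorial ski rental [18] with additive rents.

The *classical* problem has $d=1$, continuous time, $0=b_0<\dots<b_k$ and $r_0>\dots>r_k\ge0$. After deleting slopes that are never needed, its offline cost is

$$\varphi(s)=r_ks+\sum_{i=1}^k(r_{i-1}-r_i)\min(s,s_i),\qquad s_i=\frac{b_i-b_{i-1}}{r_{i-1}-r_i}.\tag{2.3}$$

**Lemma 2.1.** *The classical problem has a $c$-competitive randomized algorithm if and only if some strategy satisfies (2.2) with $f=\varphi$ and $K=\infty$.*

*Proof.* The expected rate $y(\tau)$ of a randomized algorithm at time $\tau$ is nonincreasing, and its expected buying cost is at least $b(y(\tau))$. Conversely, every nonincreasing $y$ with values in $[r_k,r_0]$ is realized with buying cost exactly $b(y(\tau))$. Draw $U$ uniformly from $(0,1)$, and move from slope $i-1$ to slope $i$ once $y(\tau)\le r_i+U(r_{i-1}-r_i)$. (These are the prudent profiles of [12].) Thus ratio $c$ is achievable exactly when some nonincreasing $y$ satisfies

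$$\int_0^\tau y+b(y(\tau))\le c\,\varphi(\tau)\quad\text{for all }\tau>0.\tag{2.4}$$

Given (2.4), put $y(0)=r_0$. The rates $y_t=y(x_1+\dots+x_t)$ satisfy (2.2).

Given (2.2), truncate the strategy at $r_0$, feed it demands of size $\delta$, and put $y_\delta(\tau)=y_{\lceil\tau/\delta\rceil}$. This function satisfies (2.4) with $\varphi(\tau+\delta)$ on the right. By Helly's selection theorem, $y_\delta$ converges pointwise along a sequence $\delta\to0$. The limit satisfies (2.4), by dominated convergence and lower semicontinuity of $b$. □

**The allocation problem.** There are $n$ agents with known admissible valuations $f_1,\dots,f_n$. In round $t$ a nonempty compact convex set $P_t\subseteq(\mathbb R^d_+)^n$ is revealed, and the algorithm irrevocably chooses $x_t=(x_{t,1},\dots,x_{t,n})\in P_t$. Its welfare is $\sum_if_i(\sum_tx_{t,i})$. It is $c$-competitive if, on every input fixed in advance, its expected welfare is at least $1/c$ times the offline optimum.

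An instance is *bipartite* if each round brings finitely many divisible items, each consisting of a quantity of one resource and a set of agents among whom it may be divided.

**The martingale inequality.** Take a finite probability space $\Omega$, a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$, and random vectors $Z_1,\dots,Z_T$ in $\mathbb R^d_+$, not necessarily adapted. We call the atoms of $\mathcal F_t$ its *cells*, and write

$$X_t=\mathbb E[Z_t\mid\mathcal F_t],\qquad S_t=X_1+\dots+X_t,\qquad S=S_T,\qquad Z=Z_1+\dots+Z_T.$$

The inequality is

$$\mathbb Ef(Z)\le c\,\mathbb Ef(S).\tag{2.5}$$

For $d=1$ it holds with $c=2$, by Burkholder's concave inequality [3].

In proving (2.5), we may assume that $\Omega$ is uniform and that $X_1$ has positive coordinates. Indeed, discard null points, approximate the probabilities by rationals, split the points into equal parts, and add a small positive constant vector to $Z_1$. Both sides of (2.5) are continuous under these approximations.

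## 3. A duality theorem and an optimal algorithm

In this section we first prove that the three constants coincide, and then construct an optimal primal-dual algorithm.

**Theorem 3.1.** *Let $f$ be admissible, $K\in\{1,2,\dots,\infty\}$ and $1\le c<\infty$. The following statements, each for at most $K$ rounds, are equivalent.*

- **(R)** *The rental problem with offline cost $f$ has a $c$-competitive strategy.*
- **(A)** *For every number of agents, all with valuation $f$, the allocation problem has a deterministic $c$-competitive algorithm.*
- **(B)** *For every number of agents, all with valuation $f$, there is a randomized algorithm that is $c$-competitive on bipartite instances.*
- **(M)** *Inequality (2.5) always holds.*

*Proof.* Clearly (A) implies (B). We prove four more implications. The idea is that the two problems exchange online and offline: the best online rental cost against a random input is bounded by an offline welfare, and the best online welfare on a symmetric input is bounded by an offline rental cost.

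(i) **(R) implies (M).** Let $y_1\ge\dots\ge y_T$ be rates such that $y_t$ is $\mathcal F_t$-measurable. By (2.1),

$$f(Z)\le b(y_T)+\langle y_T,Z\rangle\le b(y_T)+\sum_t\langle y_t,Z_t\rangle.$$

Taking expectations gives

$$\mathbb Ef(Z)\le\mathbb E\Big[b(y_T)+\sum_t\langle y_t,X_t\rangle\Big].\tag{3.1}$$

Now let $y_t$ be the answers of a $c$-competitive strategy to the demands $X_1,\dots,X_T$. Then (2.2) and (3.1) give (2.5).

(ii) **(M) implies (R).** A strategy assigns a point of $[0,\infty]^d$ to each nonempty demand sequence, subject to monotonicity. By Tychonoff's theorem, the strategies form a compact space. For a sequence $x=(x_1,\dots,x_\tau)$, a vector $z\in\mathbb R^d_+$ and $\varepsilon>0$, the condition

$$\sum_{t\le\tau}\langle y_t,x_t\rangle+\big(f(z)-\langle y_\tau,z\rangle\big)^+\le c\,f\Big(\sum_{t\le\tau}x_t\Big)+\varepsilon\tag{3.2}$$

defines a closed set of strategies. A strategy satisfying all these conditions is $c$-competitive. It therefore suffices to satisfy finitely many of them, with a common $\varepsilon$.

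Let $\Omega$ be the finite set of pairs $(x,z)$ involved. Appending zero demands to $x$ only strengthens (3.2), so assume that all sequences have the same length $T\le K$. Add the pair $(x,0)$ for each sequence $x$. Then, for finite rates, the positive part in (3.2) can be dropped without changing the system.

Choose $L>0$ such that, for each of the finitely many $z$,

$$f(z)\le f(v)+\varepsilon+L\|z-v\|_1\quad\text{whenever }0\le v\le z.\tag{3.3}$$

This is possible because $f$ is nonnegative and continuous at $z$.

Regard $x_t$ and $z$ as functions on $\Omega$, and let $\mathcal F_t$ be generated by $x_1,\dots,x_t$. The adapted sequences $y_1\ge\dots\ge y_T$ with values in $[0,L]^d$ form a polytope $Y$. Each extends to a strategy: start with all rates equal to $L$, and freeze the rates as soon as the demands cease to be a prefix of a sequence in $\Omega$.

Suppose that no point of $Y$ satisfies our finite system. The conditions are affine in $y$. By the minimax theorem, there is a probability distribution on $\Omega$ such that, for every $y\in Y$,

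$$\mathbb E\Big[\sum_t\langle y_t,x_t\rangle-\langle y_T,z\rangle\Big]>\mathbb E\Big[c\,f\Big(\sum_tx_t\Big)+\varepsilon-f(z)\Big].\tag{3.4}$$

For each resource $j$, build a network with a source, a sink, a node $(t,C)$ for each cell $C$ of each $\mathcal F_t$, and a node for each $\omega\in\Omega$. Its arcs are:

- from the source to $(t,C)$, with capacity $\mathbb E[x_t^j\mathbf 1_C]$;
- from $(t,C)$ to each $\omega\in C$, with infinite capacity;
- from $\omega$ to the sink, with capacity $\mathbb P(\omega)z^j(\omega)$.

Take a maximum flow. Define $Z_t^j(\omega)$ so that $\mathbb P(\omega)Z_t^j(\omega)$ is the flow into $\omega$ from its cell at time $t$, with $Z_t^j(\omega)=0$ at null points. The value of the flow is $\mathbb EZ^j$, and the capacities give, almost surely,

$$\mathbb E[Z_t\mid\mathcal F_t]\le x_t,\qquad Z\le z.\tag{3.5}$$

Take a minimum cut, and let $D$ be the set of $\omega$ on its sink side. Put $y_t^j(\omega)=L$ if the cell of $\mathcal F_t$ containing $\omega$ meets $D$, and $y_t^j(\omega)=0$ otherwise. These rates are adapted. They are nonincreasing because cells shrink with time. Doing this for each $j$ therefore defines a point $y\in Y$.

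Every node $(t,C)$ with $C\cap D\ne\emptyset$ is on the sink side, since the cut has finite capacity. By the max-flow min-cut theorem,

$$\mathbb E\sum_ty_t^jx_t^j+L\,\mathbb E[z^j\mathbf 1_{\Omega\setminus D}]\le L\,\mathbb EZ^j.$$

Since $y_T^j\ge L\mathbf 1_D$, it follows that

$$\mathbb E\Big[\sum_ty_t^jx_t^j-y_T^jz^j\Big]\le-L\,\mathbb E[z^j-Z^j].$$

Sum over $j$ and apply (3.3) with $v=Z$. The left side of (3.4) is then at most $\mathbb E[f(Z)+\varepsilon-f(z)]$. Using (3.5), we obtain

$$\mathbb Ef(Z)>c\,\mathbb Ef\Big(\sum_tx_t\Big)\ge c\,\mathbb Ef\Big(\sum_t\mathbb E[Z_t\mid\mathcal F_t]\Big),$$

which contradicts (M).

(iii) **(M) implies (A).** This step uses the posterior matching rule of Kesselheim *et al.* [10]. We allow different valuations $f_i$, satisfying (M) with constants $c_i$. We seek an algorithm such that, for every input and every offline solution $z_t\in P_t$,

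$$\sum_if_i\Big(\sum_tx_{t,i}\Big)\ge\sum_i\frac1{c_i}f_i\Big(\sum_tz_{t,i}\Big).\tag{3.6}$$

A deterministic algorithm selects a point of $P_t$ for each history $(P_1,\dots,P_t)$. The algorithms form a compact product space, in which each condition (3.6) is closed. So it suffices to consider a finite set $\Omega$ of inputs together with offline solutions. Pad them to a common length with rounds $P_t=\{0\}$.

The choices on the finitely many histories form a compact convex set, and the left side of (3.6) is continuous and concave on it. By the minimax theorem, it suffices to satisfy (3.6) in expectation for each distribution on $\Omega$.

Let $\mathcal F_t$ be generated by $P_1,\dots,P_t$. Choose $x_t=\mathbb E[z_t\mid\mathcal F_t]$, which lies in $P_t$ by convexity, and choose arbitrarily on null cells. Applying (M) to each agent gives (3.6) in expectation.

(iv) **(B) implies (M).** We hide the identities of the agents by a random permutation, as in the lower bounds of [4, 9]. Assume that $\Omega$ is uniform on $n$ points, and let $\pi$ be a uniformly random bijection from $\Omega$ to $n$ agents. In round $t$, for each cell $C$ of $\mathcal F_t$ and each resource $j$, present an item of resource $j$ with quantity $\sum_{\omega\in C}Z_t^j(\omega)$ and eligible set $\pi(C)$.

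Offline, agent $\pi(\omega)$ can be given $Z_t(\omega)$ in round $t$. Hence the optimum is at least $n\,\mathbb Ef(Z)$ for every $\pi$.

For an online algorithm, let $\bar x_t(\omega)$ be the mean vector given to agent $\pi(\omega)$ in round $t$, averaged over $\pi$ and the random choices of the algorithm. Suppose that $\omega$ and $\omega'$ lie in the same cell of $\mathcal F_t$. Exchanging $\pi(\omega)$ and $\pi(\omega')$ preserves the law of $\pi$ and does not change the first $t$ rounds. Therefore $\bar x_t(\omega)=\bar x_t(\omega')$. The quantities available to the cell now give $\bar x_t\le X_t$.

By Jensen's inequality, the expected online welfare is at most

$$\sum_\omega f\Big(\sum_t\bar x_t(\omega)\Big)\le n\,\mathbb Ef(S).$$

If the algorithm is $c$-competitive, (2.5) follows. □

Write $c_K(f)\in[1,\infty]$ for the common optimal constant, and $c(f)=c_\infty(f)$. It is attained when finite, since (M) is preserved under limits in $c$. For $K=\infty$, step (iv) is unchanged if the items of each round are presented one at a time in a fixed order. So $c(f)$ is also the optimal ratio in the usual model of single arrivals. An equivalence in a similar spirit, between regret bounds and martingale inequalities, is known in online learning [14].

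**Corollary 3.2.** *For arbitrarily many agents with valuations from a class $\mathcal C$ of admissible functions, the optimal allocation ratio is $\sup_{f\in\mathcal C}c_K(f)$.*

Corollary 3.2 follows from (3.6) and step (iv). It shows that mixing different valuations creates no additional difficulty.

**Theorem 3.3.** *Let $f_1,\dots,f_n$ be admissible and $L$-Lipschitz, with $c_i=c_K(f_i)<\infty$, and let $b_{f_i}$ be given by (2.1). There is a deterministic online algorithm that maintains nonincreasing prices $y_{t,i}\in[0,L]^d$ such that, in every round $t$:*

- **(a)** *its choice $x_t$ maximizes $\sum_i\langle y_{t,i},x_{t,i}\rangle/c_i$ over $P_t$;*
- **(b)** *each agent satisfies $\sum_{\tau\le t}\langle y_{\tau,i},x_{\tau,i}\rangle+b_{f_i}(y_{t,i})\le c_if_i(\sum_{\tau\le t}x_{\tau,i})$.*

*These prices certify (3.6) by weak duality.*

*Proof.* First consider one agent and omit its index. Its state is a triple $(s,y,\rho)\in\mathbb R^d_+\times[0,L]^d\times\mathbb R$, recording its holdings, its current rates and the rent paid. Define

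$$\Sigma_0=\{(s,y,\rho):\rho+b(y)\le cf(s)\}.$$

Let $\Sigma_{m+1}$ consist of the states for which the set

$$R_m(x)=\{y':0\le y'\le y,\ (s+x,\,y',\,\rho+\langle y',x\rangle)\in\Sigma_m\}$$

is nonempty for every $x\in\mathbb R^d_+$.

Each $\Sigma_m$ is closed and convex. This is clear for $m=0$. For the induction step, fix $x$. The tuples $(s,y,\rho,y')$ with $y'\in R_m(x)$ form a closed convex set. Its projection along the compact variable $y'$ is closed and convex, and $\Sigma_{m+1}$ is the intersection of these projections over $x$.

Taking $x=0$ shows that $\Sigma_1\subseteq\Sigma_0$, so the sets decrease by induction. Put $\Sigma_\infty=\bigcap_m\Sigma_m$. For a state in $\Sigma_\infty$, the set $R_\infty(x)=\bigcap_mR_m(x)$ is nonempty by compactness. Below, $\infty-1=\infty$.

By Theorem 3.1 there is a $c$-competitive rental strategy, which we truncate at $L$. For each finite $m\le K$, backward induction shows that its state after $t\le m$ rounds belongs to $\Sigma_{m-t}$. Hence the initial state $(0,(L,\dots,L),0)$ belongs to $\Sigma_K$.

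Now suppose that each agent's state belongs to its own set $\Sigma_m$, with $m\ge1$, and that $P_t$ is revealed. On $P_t\times([0,L]^d)^n$ consider the correspondence

$$(x,y')\longmapsto\Big(\operatorname*{argmax}_{v\in P_t}\sum_i\frac{\langle y'_i,v_i\rangle}{c_i}\Big)\times\prod_iR^{(i)}_{m-1}(x_i).$$

It has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point, which we take as $(x_t,y_t)$. This gives (a). Each new state belongs to $\Sigma_{m-1}\subseteq\Sigma_0$, which gives (b) and lets the construction continue.

Finally, for any offline solution $z$, (2.1) and the monotonicity of the prices give

$$\sum_i\frac1{c_i}f_i\Big(\sum_tz_{t,i}\Big)\le\sum_i\frac1{c_i}\Big(b_{f_i}(y_{T,i})+\sum_t\langle y_{t,i},z_{t,i}\rangle\Big).$$

By (a), replacing $z_t$ with $x_t$ does not decrease the right side. By (b), the result is at most the welfare of the algorithm. □

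Theorem 3.3 shows that an optimal allocation algorithm can be obtained by letting each agent play its own ski-rental game and using the rental rates as prices.

## 4. The competitive ratio as a function of the slopes

In this section $K=\infty$. We first treat one resource, and then several. By Theorem 3.1, every value obtained is the optimal ratio of both online problems.

**Theorem 4.1.** *For every nonzero admissible $\varphi$ on $\mathbb R_+$,*

$$c(\varphi)=\sup_{n\ge1}\ \sup_{z\in\mathbb R^n_+\setminus\{0\}}\ \frac{\sum_{i=1}^n\varphi(z_i)}{\sum_{i=1}^n\varphi\big(\sum_{j=i}^nz_j/j\big)}.\tag{4.1}$$

*In particular, (4.1) with $\varphi(s)=\min_i(b_i+r_is)$ is the optimal randomized ratio of the classical additive multislope problem.*

*Proof.* Write $w_i=\sum_{j=i}^nz_j/j$, and let $\Omega=\{1,\dots,n\}$ be uniform.

(i) For the lower bound, put $j=n+1-t$ in round $t$. Let the cells of $\mathcal F_t$ be $\{1,\dots,j\}$ and the remaining singletons, and let $Z_t=z_j\mathbf 1_{\{j\}}$. Then $Z(i)=z_i$ and $S(i)=w_i$, so (2.5) gives the bound.

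(ii) For the upper bound, take any instance of (2.5), labelled so that $S(1)\ge\dots\ge S(n)>0$, and put $z_i=Z(i)$. For $\kappa\ge0$,

$$\mathbb E[Z\mathbf 1_{\{S\le\kappa\}}]\le\mathbb E\sum_tZ_t\mathbf 1_{\{S_t\le\kappa\}}=\mathbb E\sum_tX_t\mathbf 1_{\{S_t\le\kappa\}}\le\mathbb E\min(S,\kappa).$$

Taking $\kappa=S(m)$, and using the definition of $w$, we get

$$\sum_{i\ge m}w_i+(m-1)w_m=\sum_{i\ge m}z_i\le\sum_{i\ge m}S(i)+(m-1)S(m).$$

For $D_m=\sum_{i\ge m}(S(i)-w_i)$, this says $mD_m\ge(m-1)D_{m+1}$. Since $D_{n+1}=0$, every $D_m$ is nonnegative.

Let $g_i$ be the right derivative of $\varphi$ at $S(i)$, and let $g_0=0$. Then $g_0\le g_1\le\dots\le g_n$, and concavity gives

$$\sum_i\big(\varphi(S(i))-\varphi(w_i)\big)\ge\sum_ig_i\big(S(i)-w_i\big)=\sum_m(g_m-g_{m-1})D_m\ge0.$$

Thus $\mathbb E\varphi(Z)/\mathbb E\varphi(S)$ is at most the right side of (4.1). The last assertion follows from Lemma 2.1. □

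Theorem 4.1 answers the question of Lotker *et al.* by an exact variational formula. For allocation of a single resource, related characterizations appear in [1, 4].

We now extend the parameter $r_k/r_0$ to several resources. An admissible $f$ has *residual rent* $a$ if $a\ell\le f\le\ell$ for some linear function $\ell$. A classical instance has residual rent $r_k/r_0$, with $\ell(s)=r_0s$. We consider two special classes.

- The function $f$ has *diminishing returns* if supergradients $\nabla f(x)$ can be chosen on the open orthant so that $\nabla f$ is coordinatewise nonincreasing.
- The function $f$ is a *trace cost with parameter $a$* if $f(x)=\operatorname{tr}\varphi(\sum_jx^jM_j)$. Here the $M_j$ are positive semidefinite matrices, and $\varphi$ is a classical instance with $r_k/r_0=a$.

Trace functions inherit concavity and monotonicity, so a trace cost is admissible. It has residual rent $a$. The basic example is built from

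$$g(M)=\operatorname{tr}\min(M,I)=\min_{0\preceq H\preceq I}\big(\operatorname{tr}(I-H)+\operatorname{tr}HM\big),\tag{4.2}$$

where $\min(M,I)$ truncates the eigenvalues at 1, and the last minimum is attained at a projection. For $M=\sum_tv_tv_t^{\mathsf T}$, this is the least cost of buying a subspace at unit price per dimension and paying the squared distance of each $v_t$ from it as rent.

**Theorem 4.2.** *Let $0<a<1$. With the number of resources and the order of the matrices unrestricted, the supremum of $c(f)$ is:*

- **(i)** *$\frac{\mathrm e}{\mathrm e-1+a}$ over admissible functions with diminishing returns and residual rent $a$;*
- **(ii)** *$(\frac12+o(1))\sqrt{\ln(1/a)}$, as $a\to0$, over trace costs with parameter $a$;*
- **(iii)** *$1/a$ over all admissible functions with residual rent $a$.*

*Proof.* Put $\varphi_a(s)=as+(1-a)\min(s,1)$.

(i) We use the dilations that underlie the profile of [7] and the potential of [13]. Assume that $X_1$ has positive coordinates. For $u>0$, apply (3.1) with $y_t=\nabla f(S_t/u)$, and put $\psi(u)=uf(S/u)$. By concavity,

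$$\langle y_t,X_t\rangle\le uf(S_t/u)-uf(S_{t-1}/u),$$

so the total rent is at most $\psi(u)$. Moreover, $\psi(v)\le v\,b(y_T)+\langle y_T,S\rangle$ for all $v>0$, with equality at $v=u$. Hence $b(y_T)=\psi'(u)$ wherever the concave function $\psi$ is differentiable. At all such $u$,

$$\mathbb Ef(Z)\le\mathbb E[\psi(u)+\psi'(u)].\tag{4.3}$$

Multiply by $\mathrm e^u$ and integrate over $(0,1)$ to obtain

$$(\mathrm e-1)\,\mathbb Ef(Z)\le\mathrm e\,\mathbb Ef(S)-\mathbb E\psi(0+).$$

Now $\mathbb E\psi(0+)\ge a\,\mathbb E\ell(S)=a\,\mathbb E\ell(Z)\ge a\,\mathbb Ef(Z)$. This proves the upper bound.

It is attained by the two-slope instance $\varphi_a$, as was shown in [11]. To see this directly, take $z_i=1$ in (4.1). The $w_i$ have mean 1, and their empirical law tends to the exponential law of mean 1. The quotient therefore tends to $1/\big(a+(1-a)(1-1/\mathrm e)\big)=\frac{\mathrm e}{\mathrm e-1+a}$.

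(ii) Put $\Lambda=\ln(1/a)$. We identify vectors with their images under $x\mapsto\sum_jx^jM_j$, a map that commutes with conditional expectation.

*Upper bound.* By (2.3),

$$\varphi(s)=\sum_{i=1}^k\frac{r_{i-1}-r_i}{1-a}\,s_i\,\varphi_a(s/s_i).$$

Inequality (2.5) is preserved under nonnegative combinations, and the matrices can be rescaled. So it suffices to treat $\varphi_a$.

As in [5], we use rates that reverse the semidefinite order. Let

$$C=\tfrac12\sqrt\Lambda,\qquad\eta=C^{-3/2},\qquad\kappa=\frac{(1+C^{-1/2})^2}{4C},\qquad h(s)=\frac\kappa{\eta+s}.$$

Since $h(s)+C(s+\eta)\ge2\sqrt{\kappa C}=1+C\eta$, we have $(1-h(s))^+\le\min(Cs,1)$.

Take $H=\min(h(S),I)$ in (4.2). Matrix inversion reverses the order, so $H\preceq h(S)\preceq h(S_t)$. Therefore

$$\mathbb Eg(Z)\le\mathbb E\Big[\operatorname{tr}(I-h(S))^++\sum_t\operatorname{tr}h(S_t)X_t\Big].$$

By concavity of $\ln\det$,

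$$\operatorname{tr}h(S_t)X_t\le\kappa\big(\ln\det(\eta I+S_t)-\ln\det(\eta I+S_{t-1})\big).$$

Consequently $\mathbb Eg(Z)\le\mathbb E\operatorname{tr}G(S)$, where $G(s)=\min(Cs,1)+\kappa\ln(1+s/\eta)$.

For $s\le1$ we have $G(s)\le(C+\kappa/\eta)s=(C+O(\sqrt C))s$. For $s\ge1$, the inequality $1+s/\eta\le(1+\frac1{a\eta})(1+as)$ gives

$$G(s)\le1+\kappa\ln\Big(1+\frac1{a\eta}\Big)+\kappa as=(1+o(1))C+\kappa as.$$

Thus $G(s)\le C'\min(s,1)+\kappa as$ for all $s$, where $C'=(1+o(1))C$ depends only on $a$. Since $\mathbb EZ=\mathbb ES$, for small $a$ we conclude that

$$\mathbb E\operatorname{tr}\varphi_a(Z)\le(1+\kappa)a\,\mathbb E\operatorname{tr}S+(1-a)C'\,\mathbb Eg(S)\le C'\,\mathbb E\operatorname{tr}\varphi_a(S).$$

*Lower bound.* Fix $q>1$ and $\varepsilon>0$, and put

$$\theta=1-\frac1q,\qquad T=\Big\lfloor\frac{\Lambda-\ln\Lambda}{\ln q}\Big\rfloor,\qquad p=\sqrt{\frac\theta T},\qquad\delta_t^2=\frac p\theta\,q^{-t}.$$

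Let $\xi_1,\dots,\xi_T$ be independent Bernoulli variables with mean $p$, and let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_{t-1}$. With orthonormal vectors $v_0,\dots,v_T$, define

$$u_t=v_0+\sum_{s<t}\xi_s\delta_sv_s\quad(1\le t\le T+1),\qquad Z_t=\xi_t\delta_t^{-2}u_tu_t^{\mathsf T}\quad(1\le t\le T).$$

The matrices $M_j$ are the finitely many possible values of $u_tu_t^{\mathsf T}$. Then $X_t=\theta q^tu_tu_t^{\mathsf T}$, and $\sum_{t\le s}\theta q^t\le q^s$.

We first bound the cost of $S$. Uniformly in $t$ we have $\|u_t\|^2=1+o(1)$. Since $aq^T\le1/\Lambda$, it follows that $a\operatorname{tr}S=o(1)$. Buying the line through $u_{T+1}$ in (4.2) gives

$$g(S)\le1+\sum_t\theta q^t\|u_t-u_{T+1}\|^2\le1+\sum_s\xi_s\delta_s^2q^s.$$

The right side has mean $1+p^2T/\theta=2$. Hence

$$\mathbb E\operatorname{tr}\varphi_a(S)\le2+o(1).\tag{4.4}$$

Next let $t_1<\dots<t_N$ be the times with $\xi_t=1$, and put $w_i=u_{t_i}/\delta_{t_i}$. Then $Z=\sum_iw_iw_i^{\mathsf T}$ and, for $i<N$,

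$$v_{t_i}=q^{-(t_{i+1}-t_i)/2}\,w_{i+1}-w_i.$$

Fix a positive integer $m$ with $q^{-m/2}\le\varepsilon$. Call $i<N$ *good* if $t_{i+1}-t_i\ge m$, and let $N'$ be the number of good indices. Let $H$ be a projection attaining (4.2) for $M=Z$. Since the $v_{t_i}$ are orthonormal,

$$\begin{aligned}N'&=\sum_{i\text{ good}}\big(\|(I-H)v_{t_i}\|^2+\|Hv_{t_i}\|^2\big)\\&\le\operatorname{tr}(I-H)+\sum_{i\text{ good}}\big(\|Hw_i\|+\varepsilon\|Hw_{i+1}\|\big)^2\le(1+\varepsilon)^2g(Z).\end{aligned}$$

The expected number of pairs of successes at distance less than $m$ is at most $p^2Tm=\theta m$. Thus $\mathbb EN'\ge\sqrt{\theta T}-1-\theta m$. Together with (4.4), this gives

$$c(f)\ge\frac{1-o(1)}{2(1+\varepsilon)^2}\sqrt{\frac{\theta\Lambda}{\ln q}}.$$

Finally, $\varepsilon$ is arbitrary and $\theta/\ln q\to1$ as $q\downarrow1$.

(iii) The upper bound follows from $\mathbb Ef(Z)\le\mathbb E\ell(Z)=\mathbb E\ell(S)\le\mathbb Ef(S)/a$.

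For the lower bound, let $\Omega=\{1,\dots,T\}^T$ be uniform. The resources are the nonempty words of length at most $T$ over $\{1,\dots,T\}$. For each $\omega\in\Omega$ take a slope of price 0. Its rate is $a$ on the words $\omega_1\cdots\omega_{t-1}j$ with $1\le t\le T$ and $j\ne\omega_t$, and 1 on all other words. The resulting $f$ has residual rent $a$.

Let $Z_t$ be one unit of resource $\omega_1\cdots\omega_t$, and let $\mathcal F_t$ be generated by $\omega_1,\dots,\omega_{t-1}$. Each slope discounts at most one prefix of $\omega$, so $f(Z)\ge T-1$. The slope indexed by $\omega$ gives $f(S)\le aT+1$. The quotient $(T-1)/(aT+1)$ tends to $1/a$. □

Theorem 4.2 shows that the bound of Hu and Xu holds in every dimension under diminishing returns, and fails by an unbounded factor already for trace costs. For allocation, part (i) guarantees the fraction $1-(1-a)/\mathrm e$ of the optimum. This refines the fraction $1-1/\mathrm e$ of [13], and has the same form as the offline curvature bound of [15].

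**Corollary 4.3.** *If a nonzero admissible $f$ has diminishing returns and is homogeneous of degree $\alpha\in(0,1]$, then $c(f)=\alpha^{-\alpha}$.*

*Proof.* The derivation of (4.3) did not use residual rent. Here $\psi(u)=u^{1-\alpha}f(S)$, so (4.3) at $u=\alpha$ gives $c(f)\le\alpha^{-\alpha}$.

Restricting all $Z_t$ to a ray on which $f$ is nonzero shows that $c(f)\ge c(\varphi)$ for $\varphi(s)=s^\alpha$. Take $z_j=j^{-1/\alpha}$ in (4.1). Then $\sum_{j\ge i}z_j/j\le(\alpha+1/i)\,i^{-1/\alpha}$. The numerator is $\ln n+O(1)$, and the denominator is at most $\alpha^\alpha\ln n+O(1)$. □

For $d=1$, the constant in Corollary 4.3 is the sharp martingale constant of Wang [16]. In higher dimensions the corollary covers, for example, the valuations $(\sum_j(x^j)^\beta)^{\alpha/\beta}$ with $0<\alpha\le\beta\le1$. Their optimal ratio is at most $\mathrm e^{1/\mathrm e}<\frac{\mathrm e}{\mathrm e-1}$, so they are special objectives of the kind asked for in [13].

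## 5. Conclusion

We have proved that fractional additive multislope ski rental and fractional online allocation to arbitrarily many agents have the same optimal competitive ratio, for every admissible function and every bound on the number of rounds. The common value is the best constant in (2.5). For Lipschitz valuations, a primal-dual algorithm attains it whenever it is finite. Thus an upper or lower bound for either problem is also one for the other. For the classical problem the ratio is given by (4.1). With several resources, its worst case as a function of the residual rent $a$ is $\frac{\mathrm e}{\mathrm e-1+a}$ under diminishing returns, asymptotic to $\frac12\sqrt{\ln(1/a)}$ as $a\to0$ for trace costs, and $1/a$ in general. Efficient computation of $c(f)$ for several resources, indivisible items and non-additive transition costs are not treated here.
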